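# Learning Switching Networks with an Optimal Number of Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A switching network is an undirected graph with two terminals whose $m$ edges are switches. A learner who sees neither the vertices nor the wiring may close any set of switches and observe whether the terminals are connected. Exact learning in this model has long been known to take polynomial time, but the published query bounds are at least quadratic, while counting only gives a lower bound of $\Omega(m\log m)$. We close this gap with a zero-error randomized algorithm that learns every network with $O(m\log m)$ expected queries. It uses an adversarial bandit algorithm to decide which part of its hypothesis to check. This algorithm takes exponential time, so we also give a polynomial-time algorithm that uses $O(m\log^2 m)$ expected queries.

## 1 Introduction

Exact learning from membership queries (Angluin, 1988) asks how many experiments are needed to identify a black box. Each answer carries one bit, so a class $\mathcal C$ requires at least $\log|\mathcal C|$ queries. A basic question is which classes can be learned at this rate; see the survey of Bshouty (2018).

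We study this question for two-terminal switching networks, the standard model of relay circuits and of network reliability. Angluin, Hellerstein and Karpinski (1993) learned monotone read-once formulas, which correspond to series-parallel networks, with $O(m^2)$ queries. Raghavan and Schach (1990) gave a polynomial-time algorithm for switching networks, and Coullard and Hellerstein (1996) extended both results to ports of binary matroids. There are only $2^{O(m\log m)}$ networks, yet to our knowledge no subquadratic bound for them has been published. Near-linear bounds are known for disjoint paths in parallel, that is, hypermatchings (Balkanski et al., 2022). They are also known for the different problem of learning a graph by querying sets of known vertices (Angluin and Chen, 2008).

The obstacle is the cost of verification. Even confirming that $m$ switches are in series takes $m$ queries. The general halving methods (Hegedűs, 1995; Hellerstein et al., 1996) may run such a verification after every change of hypothesis, so they do not give a subquadratic bound. The approach of Coullard and Hellerstein describes the network by a basis of terminal-to-terminal paths. These paths can have total length $\Theta(m^2)$, so reading them one at a time is also too expensive.

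We show that $\Theta(m\log m)$ queries are necessary and sufficient for arbitrary networks. We use a depth-first basis of paths whose incidence matrix can be checked with one query per row and one per column (Sections 3 and 4.1). These checks are local: an entry of a candidate matrix is correct whenever the checks of its own row and column would pass. A bandit algorithm that searches for failing checks then ensures that every entry is correct in most rounds, although no intermediate hypothesis is fully verified (Section 4.2).

The rows of the same matrix are strongly clustered. This gives a polynomial-time algorithm that loses one logarithmic factor (Section 4.3). We do not know whether the optimal bound can be attained in polynomial time. Section 6 applies the results to switches of unknown polarity and to graphic matroids.

## 2 Problem Setting

A *network* is an undirected multigraph with edge set $E=\{1,\dots,m\}$, $m\ge2$, and two distinct terminals $s$ and $t$. Loops are allowed. We use the words *edge* and *switch* interchangeably. The network computes the function
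$$
f(X)=\begin{cases}1&(X\text{ contains a path from }s\text{ to }t),\\0&(\text{otherwise}),\end{cases}\qquad X\subseteq E .
$$
Two networks are *equivalent* if they compute the same function. A switch is *relevant* if $f$ depends on it, and $r$ denotes the number of relevant switches. The learner knows only $m$. In one *query*, it chooses $X$ and observes $f(X)$.

**Definition 2.1 (Zero-error learner).** A randomized algorithm is a zero-error learner if, for every network, it stops with probability one and outputs an equivalent network.

**Problem 2.2.** Design a zero-error learner whose worst-case expected number of queries is as small as possible.

We write $X-e$ for $X\setminus\{e\}$ and $\log$ for $\log_2$. The sum $X\oplus Y$ of two sets is their symmetric difference. Let $\partial X$ be the set of vertices of odd degree in $X$. A *join* is an edge set $x$ with $\partial x=\{s,t\}$. Then $f(X)=1$ if and only if $X$ contains a join, and the sum of an odd number of joins is a join.

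## 3 The Route Matrix

In this section, we reduce the problem to learning a Boolean matrix. The use of an ear decomposition for this purpose is due to Coullard and Hellerstein (1996). We need the particular depth-first decomposition below.

> **Algorithm 1: Grow$(F)$.** The pool $R$ is global and initially equals $E$. The first call has $F=\emptyset$.
> 1. If $f(F\cup R)=0$, return.
> 2. Find an inclusion-minimal $P\subseteq R$ with $f(F\cup P)=1$, and remove $P$ from $R$.
> 3. For each $p\in P$ in increasing order, call Grow$((F\cup P)-p)$.

Step 2 is implemented by deterministic binary search. We call $P$ an *ear* with *base* $F_P=F$, and put $W_P=F_P\cup P$. An ear $Q$ *descends from $P$ through $p$* if it is created during the call Grow$(W_P-p)$, at any depth. This relation arranges the ears in a rooted *ear tree*. Let $U$ be the union of the ears.

The set $W_Q$ meets only $Q$ and its ancestors. If $Q$ descends from $P$ through $p$, then
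$$
W_Q\cap\bigcup\{\text{ears created no later than }P\}=W_P-p. \tag{1}
$$

**Lemma 3.1.** Algorithm 1 runs in polynomial time and uses $O((|U|+1)\log m)$ queries. Each $W_P$ is a tree containing $s$ and $t$, and its path $Z(P)$ from $s$ to $t$ contains $P$. In particular,
$$
f(X)=1\iff Z(P)\subseteq X\qquad(X\subseteq W_P). \tag{2}
$$

The proof is given in Appendix A. We call $Z(P)$ the *route* of $P$. Algorithm 1 does not reveal the routes. The *route matrix* $Z$ has a row for each $q\in U$ and a column for each ear $Q$, with entry $1$ if $q\in Z(Q)$.

**Theorem 3.2.** The set $U$ consists exactly of the relevant switches, so $|U|=r$. An equivalent network can be computed from the route matrix in polynomial time, without further queries.

The proof is given in Appendix B. If $U=\emptyset$, then $f\equiv0$ and we are done. We therefore assume $r\ge1$ when describing the algorithms.

## 4 Learning Algorithms

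We first describe how to check a candidate for the route matrix, and then give two ways of finding the right candidate.

### 4.1 Row and Column Tests

A *candidate* $A$ assigns to each ear $Q$ a set $A(Q)$ with $Q\subseteq A(Q)\subseteq W_Q$. We associate one query with each column and each row.

- The *column test* of an ear $Q$ passes if $f(A(Q))=1$.
- The *row test* of a switch $q$ in an ear $P$ passes if $f(B_A(q))=0$, where
$$
B_A(q)=\Big(W_P\cup\bigcup_{Q:\,q\in A(Q)}A(Q)\Big)-q .
$$

The number $N$ of tests satisfies $2\le N\le 2r$.

**Lemma 4.1.** If the column test of $Q$ and the row test of $q$ both pass, then $q\in A(Q)$ if and only if $q\in Z(Q)$.

*Proof.* The column test and (2) give $Z(Q)\subseteq A(Q)$. If $q\in A(Q)$, then $A(Q)-q\subseteq B_A(q)$. Hence $f(A(Q)-q)=0$, and so $q\in Z(Q)$. ∎

We also need to know that the true matrix passes its tests. We prove a stronger statement that applies to majority votes of networks. A network *fits* if Algorithm 1 has the same run on it as on the target. A function $h:2^E\to\{0,1\}$ is *locally consistent* if, for any nine sets, some fitting network agrees with $h$ on all nine. For such an $h$, define
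$$
A^h(Q)=\{q\in U: h(W_Q-q)=0\}.
$$
This is a candidate, since every fitting network has value $1$ on $W_Q$ and value $0$ on $W_Q-q$ for $q\in Q$.

**Theorem 4.2.** Let $h$ be locally consistent and $A=A^h$. Then $h(A(Q))=1$ for every ear $Q$, and $h(B_A(q))=0$ for every $q\in U$.

The proof is given in Appendix C.

**Corollary 4.3.** A candidate passes all tests if and only if it equals $Z$. Moreover, let $q$ belong to an ear $P$, and let $Y$ be a set of ears that descend from $P$. Then
$$
f\Big((W_P-q)\cup\bigcup_{Q\in Y}\big(Z(Q)\setminus W_P\big)\Big)=1\iff q\notin Z(Q)\text{ for some }Q\in Y. \tag{3}
$$

*Proof.* The function $f$ is locally consistent, and $A^f=Z$ by (2). Theorem 4.2 and Lemma 4.1 give the first claim. If $q\notin Z(Q)$ for some $Q\in Y$, the set in (3) contains $Z(Q)$. Otherwise it is contained in $B_Z(q)$. ∎

**Example 4.4.** Take a path made of $k$ consecutive pairs of switches, and add one bypass switch across each pair. Suppose the long path is the first ear. Each bypass $Q$ is found after opening one switch of its pair, and $Z(Q)$ is $W_Q$ minus the other switch. A subset of $W_Q$ that omits two switches always has value $0$. Queries of type (2) can therefore only try possible partners one at a time, at a total cost of $\Theta(k^2)$ in the worst case. With (3), binary search finds the bypass of any given switch in $O(\log k)$ queries.

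### 4.2 Choosing Tests with a Bandit Algorithm

Our first algorithm maintains a set $\mathcal V$ of networks consistent with all answers. A set $X$ is *balanced* if each value of $f(X)$ is predicted by at least a tenth of $\mathcal V$. As in halving algorithms, we query balanced sets whenever they exist. When none exists, we run a single test on the majority hypothesis. The test is chosen by Exp3.P (Auer et al., 2002), which is rewarded for finding failures.

> **Algorithm 2: Bandit-Halving.**
> 1. Run Grow$(\emptyset)$. Let $\mathcal V$ contain all fitting networks on the vertex set $\{s,t,1,\dots,2r\}$ in which every switch outside $U$ is a loop at $s$. After every later query, delete from $\mathcal V$ the networks that contradict the answer.
> 2. Start a fresh copy of Exp3.P with the $N$ tests as arms, confidence parameter $1/2$, and horizon $T=\lceil 16r\log_{10}(2r+2)+1700N\ln(2N)\rceil$. For $i=1,\dots,T$:
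>    - While a balanced set exists, query it.
>    - Let $h_i$ be the majority function of $\mathcal V$, and put $A_i=A^{h_i}$.
>    - Run on $A_i$ the test chosen by Exp3.P. Give reward $1$ if it fails and $0$ if it passes.
> 3. Let $\hat A$ be the entrywise majority of $A_1,\dots,A_T$, and run all tests on $\hat A$. If they pass, output the network given by Theorem 3.2. Otherwise, go to Step 2.

### 4.3 Predicting Rows from Earlier Rows

Our second algorithm uses (2) to find ones in a column and (3) to find zeros in a row. Query (3) requires the sets $Z(Q)\setminus W_P$, which by (1) lie in ears created after $P$. We therefore order the rows by *reverse* creation time of their ears, arbitrarily within an ear. We put a dummy all-zero row first.

Let $\pi$ map each row $q\in U$ to an earlier row. The following procedure learns a set $Y$ of columns by guessing that row $q$ equals row $\pi(q)$.

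> **Algorithm 3: Sweep$(Y,\pi)$.** Initially only the dummy row is processed. In each column, the *prediction* at an unprocessed row $q$ is the entry at the first processed row among $\pi(q),\pi(\pi(q)),\dots$.
> 1. For each $Q\in Y$, find the earliest unprocessed row $\nu(Q)$ whose prediction is $0$ and whose true entry is $1$, if there is one. Use binary search with queries $f(W_Q\setminus B)$.
> 2. Process the rows $q$ in order. Let $P$ be the ear containing $q$.
>    - In a column $Q$ with prediction $0$, the entry is $1$ exactly when $\nu(Q)=q$.
>    - In a column $Q$ with prediction $1$ that does not descend from $P$, the entry is $1$ exactly when $Q=P$.
>    - Among the remaining columns, list the zeros by repeated binary search with (3).
>    - For each column $Q$ whose prediction at $q$ was wrong, recompute $\nu(Q)$.

A good map $\pi$ is learned from a random sample of columns, whose size we repeatedly double.

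> **Algorithm 4: Sample-and-Sweep.**
> 1. Run Grow$(\emptyset)$ and list the ears in uniformly random order $Q_1,\dots,Q_n$. Read column $Q_1$ entry by entry using (2).
> 2. For $k=1,2,4,\dots$ with $k<n$:
>    - Let $\pi(q)$ be the earlier row closest to $q$ in Hamming distance on columns $Q_1,\dots,Q_k$. Break ties in favor of the latest row.
>    - Run Sweep$(\{Q_{k+1},\dots,Q_{\min(2k,n)}\},\pi)$.
> 3. Output the network given by Theorem 3.2.

## 5 Analysis

### 5.1 Lower Bound

The lower bound is the usual counting argument.

**Proposition 5.1.** Let $2\le r\le m$. Suppose an algorithm learns every network with at most $r$ relevant switches with probability at least $2/3$. On some such network, its expected number of queries is at least
$$
\tfrac13\big(\lfloor r/2\rfloor\log(m/e^2)-\log3\big).
$$

*Proof.* Put $k=\lfloor r/2\rfloor$. Choose $k$ disjoint pairs of switches, make each pair a two-edge path from $s$ to $t$, and make the other switches loops. The number of distinct functions obtained is
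$$
M=\frac{m!}{(m-2k)!\,k!\,2^k}\ge\frac{(m/e)^{2k}}{(2k)^k}\ge(m/e^2)^k .
$$
Suppose the expected number of queries is always at most $b$. By Markov's inequality, the algorithm succeeds within $3b$ queries with probability at least $1/3$. For some fixed choice of its randomness, it does so on at least $M/3$ of these functions. Hence $2^{3b}\ge M/3$. ∎

### 5.2 Optimal Query Complexity

**Theorem 5.2.** Bandit-Halving is a zero-error learner that uses $O((r+1)\log m)$ queries in expectation. In particular, the randomized query complexity of learning networks with $m$ switches is $\Theta(m\log m)$.

The proof is given in Appendix D. Every observed failure shrinks $\mathcal V$ by a constant factor, so Exp3.P collects little reward. Its regret bound then implies that every test would fail in fewer than a quarter of the rounds. By Lemma 4.1, the majority over rounds is correct in every entry.

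### 5.3 Polynomial Time

The analysis of Sample-and-Sweep rests on the following property of the route matrix.

**Lemma 5.3.** For any $k$ columns and any integer $\theta\ge1$, the rows, including the dummy row, can be partitioned into at most $1+12k/\theta$ groups so that two rows in the same group differ in at most $4(\theta-1)$ of these columns.

Bounds of this form are familiar from the packing theorem of Haussler (1995), and the map $\pi$ is a spanning tree of low total crossing number in the spirit of Chazelle and Welzl (1989). We prove the lemma directly in Appendix E.

**Theorem 5.4.** Sample-and-Sweep is a zero-error learner that runs in polynomial time. Its expected number of queries is
$$
O\big((r+1)\log m+r\log^2(r+1)\big)=O(m\log^2m).
$$

The proof is given in Appendix F.

## 6 Unknown Polarities and Graphic Matroids

So far, the learner has known which position of a switch closes it. Suppose instead that an input $z\in\{0,1\}^m$ closes switch $e$ when $z_e=b_e$, for a hidden vector $b$. Let $g(z)$ be the resulting function. Queries alone now need exponential time, already for a series network. Random examples remove this obstacle, through the search for relevant variables of Blum, Hellerstein and Littlestone (1995).

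**Corollary 6.1.** Under any input distribution, networks with unknown polarities can be learned in polynomial time to error $\varepsilon$, with probability at least $1-\delta$. The expected number of examples and queries is $O\big((r+1)(\varepsilon^{-1}\log(m/\delta)+\log^2m)\big)$.

*Proof.* Maintain a set $K$ of relevant switches of known polarity, initially empty. Let $z^K$ be $z$ with the coordinates outside $K$ set to $0$. For each example $z$, compare $g(z)$ with $g(z^K)$. If they differ, binary search between the two inputs finds a coordinate outside $K$ whose flip changes $g$. This reveals its polarity, and we add it to $K$. Stop after $\lceil\varepsilon^{-1}\ln(m/\delta)\rceil$ consecutive agreements.

The set $K$ grows at most $r$ times, and at most $r$ of its successive values have $\Pr[g(z)\ne g(z^K)]>\varepsilon$. We stop at each such value with probability at most $\delta/m$. The function $z\mapsto g(z^K)$ is obtained by deleting and contracting edges. It is either the constant $1$, which one query detects, or a network with known polarities. Apply Theorem 5.4. ∎

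The *rank* of an edge set is the size of a largest forest in it.

**Corollary 6.2.** The cycle matroid of a hidden graph with $m$ edges can be identified with $O(m\log m)$ expected rank queries, and with $O(m\log^2m)$ in polynomial time.

*Proof.* Find and remove the loops with $m$ queries. Choose a remaining edge $e_0$ and regard its ends as terminals. A set $X$ connects them exactly when adding $e_0$ does not increase its rank. The relevant switches are the other edges in the block of $e_0$. By Appendix B, their routes give the cycle space of this block. Remove the block and repeat. The cycle space of the graph is the direct sum over its blocks, and the bounds follow by summing Theorem 5.2 or 5.4 over them. ∎

## References

- D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.
- D. Angluin and J. Chen. Learning a hidden graph using $O(\log n)$ queries per edge. *Journal of Computer and System Sciences*, 74(4), 2008.
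- D. Angluin, L. Hellerstein, and M. Karpinski. Learning read-once formulas with queries. *Journal of the ACM*, 40(1):185–210, 1993.
- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.
- E. Balkanski, O. Hanguir, and S. Wang. Learning low degree hypergraphs. In *COLT*, 2022.
- R. E. Bixby and D. K. Wagner. An almost linear-time algorithm for graph realization. *Mathematics of Operations Research*, 13(1), 1988.
- A. Blum, L. Hellerstein, and N. Littlestone. Learning in the presence of finitely or infinitely many irrelevant attributes. *Journal of Computer and System Sciences*, 50(1):32–40, 1995.
- N. H. Bshouty. Exact learning from an honest teacher that answers membership queries. *Theoretical Computer Science*, 733, 2018. arXiv:1706.03935.
- S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 5(1), 2012.
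- B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry*, 4, 1989.
- C. R. Coullard and L. Hellerstein. Independence and port oracles for matroids, with an application to computational learning theory. *Combinatorica*, 16(2), 1996.
- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69(2), 1995.
- T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. In *COLT*, 1995.
- L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins. How many queries are needed to learn? *Journal of the ACM*, 43(5), 1996.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.
- A. Itai and M. Rodeh. The multi-tree approach to reliability in distributed networks. *Information and Computation*, 79(1), 1988.
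- V. Raghavan and S. R. Schach. Learning switch configurations. In *COLT*, 1990.

## Appendix A: Proof of Lemma 3.1 (Geometry of the Ears)

*Proof of Lemma 3.1.* To implement Step 2 of Algorithm 1, list $R$ in increasing order and start with $P=\emptyset$. While $f(F\cup P)=0$, use binary search to find the shortest prefix of the list whose union with $F\cup P$ has value $1$. Add its last element to $P$, and keep only the part of the list before that element.

The union of $F$, $P$ and the list always has value $1$. Removing any element from the final $F\cup P$ leaves a subset of a set of value $0$, so $P$ is minimal. Each switch of $U$ costs $O(\log m)$ queries, and there are $|U|+1$ calls.

We claim that in every call, $F$ consists of two vertex-disjoint trees: an *$s$-tree* containing $s$ and a *$t$-tree* containing $t$. Initially these are single vertices. Given such an $F$, any path from $s$ to $t$ in $F\cup P$ has a segment that runs from the $s$-tree to the $t$-tree with no inner vertex in either. The edges of this segment lie in $P$, so by minimality the segment is $P$.

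Thus $W_P$ is a tree whose path from $s$ to $t$ contains $P$. Removing any $p\in P$ leaves two trees of the required form. ∎

We orient each ear from the $s$-tree to the $t$-tree. The route $Z(P)$ consists of a path $\mathrm{Left}(P)$ in the $s$-tree, then $P$, then a path $\mathrm{Right}(P)$ in the $t$-tree. For $q\in P$, let $\ell(q)$ be the initial segment of $Z(P)$ that ends with $q$.

Removing $p$ from $W_P$ adds the edges before $p$ to the $s$-tree and those after $p$ to the $t$-tree. Both trees only grow in deeper calls. Hence, whenever $q$ is in the $s$-tree of a base, the path of that tree that starts at $s$ and ends with $q$ is $\ell(q)$.

**Proposition A.1.** Let $Q$ descend from $P$ through $p$.

1. $P\setminus Z(Q)$ is a subpath of $P$ containing $p$.
2. If $q\in P\cap Z(Q)$ precedes $p$, then $q\in\mathrm{Left}(Q)$ and $\mathrm{Left}(Q)\cap F_P=\mathrm{Left}(P)$. If $q$ follows $p$, the same holds with $\mathrm{Right}$ in place of $\mathrm{Left}$.

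*Proof.* If $q$ precedes $p$, it lies in the $s$-tree of $F_Q$. So $q\in\mathrm{Left}(Q)$, and $\ell(q)$ is an initial segment of $\mathrm{Left}(Q)$. This segment contains $\mathrm{Left}(P)$ and all edges of $P$ up to $q$. A path in a tree cannot return to a subtree it has left, so $\mathrm{Left}(Q)\cap F_P=\mathrm{Left}(P)$. The other case is symmetric. Thus $P\cap Z(Q)$ is the union of an initial and a final segment of $P$, and it avoids $p$ by (1). ∎

**Proposition A.2.** Let $Q_1,Q_2$ descend from $P$ through $p_1,p_2$, respectively. If $p_2\in Z(Q_1)$ and $p_1\in Z(Q_2)$, then $Z(Q_1)\cap Z(Q_2)\cap F_P\subseteq Z(P)$.

*Proof.* We have $p_1\ne p_2$, since $p_1\notin Z(Q_1)$. By symmetry, assume that $p_2$ precedes $p_1$. Proposition A.1 gives
$$
\mathrm{Left}(Q_1)\cap F_P=\mathrm{Left}(P),\qquad \mathrm{Right}(Q_2)\cap F_P=\mathrm{Right}(P).
$$
Let $q\in Z(Q_1)\cap Z(Q_2)\cap F_P$. If $q$ is in the $s$-tree of $F_P$, it lies in $\mathrm{Left}(Q_1)$. Otherwise it lies in $\mathrm{Right}(Q_2)$. In both cases $q\in Z(P)$. ∎

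## Appendix B: Proof of Theorem 3.2 (Routes Determine the Network)

Regard vertex sets as vectors over $\mathbb F_2$. Put $\tau=\{s,t\}$ and $\langle F\rangle=\{\partial y:y\subseteq F\}$. In every call of Algorithm 1, we have $\tau\notin\langle F\rangle$.

**Lemma B.1.** Consider a call Grow$(F)$ that starts with pool $R$. Let $U'$ be the union of the ears created during the call. Suppose $x\subseteq R$ and $\partial x\in\alpha\tau+\langle F\rangle$, where $\alpha\in\mathbb F_2$. Then $x\cap U'$ is a sum of sets $Z(Q)\setminus F$, over ears $Q$ of this call, with a number of terms congruent to $\alpha$ modulo $2$.

*Proof.* We use induction on the recursion. If the call creates no ear, then $f(F\cup R)=0$. This forces $\alpha=0$, and the empty sum works.

Otherwise, let its first ear be $P=\{p_1,\dots,p_k\}$, listed in the order of the subcalls. The $i$-th subcall has argument $F_i=W_P-p_i$. Let $R_i$ be its starting pool and $U_i$ the union of its ears. Since $\tau\in\langle W_P\rangle\setminus\langle F_i\rangle$,
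$$
\langle W_P\rangle=\langle F_i\rangle\cup(\tau+\langle F_i\rangle). \tag{4}
$$
Adding a set $Z(Q)\setminus F$ to $x$ preserves the hypotheses and flips $\alpha$. It suffices to reach $x\cap U'=\emptyset$ and $\alpha=0$ by such additions.

Suppose $x$ already avoids $U_1,\dots,U_{i-1}$. Then $x\setminus P\subseteq R_i$ and $\partial(x\setminus P)\in\langle W_P\rangle$. By (4) and induction, $x\cap U_i$ is a sum of sets $Z(Q)\setminus F_i$ from the $i$-th subcall. Adding the corresponding sets $Z(Q)\setminus F$ clears $U_i$ and changes $x$ only within $P\cup U_i$.

After doing this for all $i$, the set $w=x\setminus P$ avoids $U'$, lies in every $R_i$, and satisfies $\partial w\in\langle W_P\rangle$. Suppose that $\partial w\in\tau+\langle F_i\rangle$ for some $i$. By induction, $w\cap U_i=\emptyset$ would be a sum of an odd number of sets $Z(Q)\setminus F_i$. Applying $\partial$ would give $\tau\in\langle F_i\rangle$, which is false. Hence $\partial w\in\langle F_i\rangle$ for every $i$.

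Since $W_P$ is a tree, $\partial$ is injective on its subsets. The unique $y\subseteq W_P$ with $\partial y=\partial w$ therefore avoids every $p_i$, so $\partial w\in\langle F\rangle$. It follows that $\partial(x\cap P)\in\alpha\tau+\langle F\rangle$. By injectivity again, $x\cap P=\emptyset$ if $\alpha=0$, and $x\cap P=P$ if $\alpha=1$. In the latter case, add $Z(P)\setminus F=P$. ∎

*Proof of Theorem 3.2.* Apply Lemma B.1 to the first call. For every join $x$, the set $x\cap U$ is a sum of an odd number of routes, and hence a join. So $f(X)=f(X\cap U)$ for all $X$. Every switch $p$ of an ear $P$ is relevant, because $f(W_P)\ne f(W_P-p)$.

Add a new edge $e_0$ between $s$ and $t$. By Lemma B.1, the cycles $Z(Q)\cup\{e_0\}$ span the cycle space of the graph with edge set $U\cup\{e_0\}$. Given generators of the cycle space of a graph, a graph with the same labeled edges and the same cycle space can be constructed in polynomial time (Bixby and Wagner, 1988).

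Take the ends of $e_0$ in this graph as terminals, delete $e_0$, and add the switches outside $U$ as loops. The joins within $U$ are the same as in the target, so the two networks are equivalent. ∎

## Appendix C: Proof of Theorem 4.2 (Tests of a Locally Consistent Function)

Write $Z_g$ for the route matrix of a fitting network $g$, and also write $g$ for its function. Appendices A and B apply to $g$. If $g$ agrees with $h$ on $W_Q-q$, then $Z_g$ and $A$ agree in entry $(q,Q)$. In particular, any nine entries of $A$ are matched by some fitting network.

**Column tests.** Start from $X=W_Q$, for which $h(X)=1$, and remove the elements of $W_Q\setminus A(Q)$ one at a time. Suppose $h(X)=1$ and the next element is $e$, so that $h(W_Q-e)=1$. Choose a fitting $g$ that agrees with $h$ on $X$, $W_Q-e$ and $X-e$. By (2), $Z_g(Q)$ is contained in both $X$ and $W_Q-e$. Hence $h(X-e)=g(X-e)=1$. At the end, $h(A(Q))=1$.

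**Row tests.** Fix a switch $q$ in an ear $P$, and put
$$
Y=\{Q:q\in A(Q)\},\qquad X=W_P\cup\bigcup_{Q\in Y}A(Q).
$$
The set $Y$ consists of $P$ and some ears that descend from $P$. We must show that $h(X-q)=0$.

*Step 1: if an ear $Q'$ is created after $P$ and $Q'\subseteq X$, then $Q'\in Y$.*

Suppose $Q'\notin Y$. Since $Q'$ is disjoint from $W_P$, it is covered by the sets $A(Q)$ with $Q\in Y$. Take a minimal covering subfamily $Q_1,\dots,Q_j$. Each $Q_i$ descends from $Q'$ through some $p_i$, and $p_i\notin A(Q_i)$. Hence $j\ge2$.

Suppose $j\ge3$. By minimality, for $i=1,2,3$ there is an edge $a_i\in Q'$ that belongs to $A(Q_i)$ and to no other set of the cover. Choose a fitting $g$ that matches the nine entries $(a_i,Q_{i'})$ with $i,i'\le3$. One of the three edges, say $a_2$, lies between the other two on the path $Q'$ of $g$. Then $Q'\setminus Z_g(Q_2)$ contains $a_1$ and $a_3$ but not $a_2$. This contradicts Proposition A.1.

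Therefore $j=2$, and so $p_2\in A(Q_1)$ and $p_1\in A(Q_2)$. The switch $q$ lies in $W_{Q_1}$ and in an ear created before $Q'$, so $q\in F_{Q'}$ by (1). Choose a fitting network that matches the five entries
$$
(p_2,Q_1),\quad(p_1,Q_2),\quad(q,Q_1),\quad(q,Q_2),\quad(q,Q').
$$
Proposition A.2 gives $q\in A(Q')$, a contradiction.

*Step 2: adding the ears one at a time.*

Let $P_1,P_2,\dots$ be the ears created after $P$, in order of creation. Put $X_0=W_P$ and $X_j=X_{j-1}\cup(X\cap P_j)$. By (1), $X_j$ is the part of $X$ in ears created no later than $P_j$, and the last of these sets is $X$. We prove by induction that $h(X_j-q)=0$. For $j=0$, every fitting network has value $0$ on this set.

For $j\ge1$, choose a fitting $g$ that agrees with $h$ on the four sets
$$
X_{j-1}-q,\qquad X_j-q,\qquad A(P_j),\qquad W_{P_j}-q .
$$
Then $g(X_{j-1}-q)=0$. Suppose that $X_j-q$ contains a join $x$ of $g$. By Lemma B.1, $x$ is a nonempty sum of distinct routes of $g$.

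The latest ear in this sum is contained in $x$, because routes of earlier ears do not meet it. It cannot be later than $P_j$, since $x\subseteq X_j$. It cannot be earlier than $P_j$, since then $x\subseteq X_{j-1}-q$. Hence $P_j\subseteq x\subseteq X$, and Step 1 gives $P_j\in Y$.

We now have $g(A(P_j))=1$, by the part on column tests, and $g(W_{P_j}-q)=0$. By (2),
$$
q\in Z_g(P_j)\subseteq A(P_j)\subseteq X_j .
$$
The set $x\oplus Z_g(P_j)\oplus Z_g(P)$ is a join contained in $X_j$. It avoids $P_j$, whose edges occur in exactly the first two terms. It avoids $q$, which occurs in exactly the last two. It therefore lies in $X_{j-1}-q$, a contradiction. Hence $h(X_j-q)=g(X_j-q)=0$. ∎

## Appendix D: Proof of Theorem 5.2 (Query Complexity of Bandit-Halving)

We use the following guarantee for Exp3.P.

**Theorem D.1 (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012, Theorem 3.2).** Consider $N\ge2$ arms and $T$ rounds. The reward vector in $[0,1]^N$ of each round may depend on all earlier choices. For any $\delta\in(0,1)$, Exp3.P tuned for $N,T,\delta$ satisfies the following with probability at least $1-\delta$: the total reward of every arm exceeds that of the algorithm by at most $5.15\sqrt{TN\ln(N/\delta)}$.

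*Proof of Theorem 5.2.* Initially $|\mathcal V|\le M:=(2r+2)^{2r}$. By Theorem 3.2, $\mathcal V$ contains a network equivalent to the target, and this network is never deleted. Each balanced query removes at least a tenth of $\mathcal V$. There are therefore at most $10\ln M$ balanced queries in the entire run.

When $h_i$ is formed, no set is balanced. On each set, fewer than a tenth of the members of $\mathcal V$ disagree with $h_i$. By a union bound, $h_i$ is locally consistent. By Theorem 4.2, a test of $A_i$ fails only if its answer contradicts $h_i$. Such an answer leaves fewer than a tenth of $\mathcal V$. The total reward of Exp3.P is therefore at most $\log_{10}M\le T/8$.

Fix one execution of Step 2, and condition on everything before it. For every test $a$, let $u_{i,a}=1$ if $a$ would fail on $A_i$, and let $u_{i,a}=0$ otherwise. This vector is determined by the target and the earlier choices. By Theorem D.1, with probability at least $1/2$, every test $a$ satisfies
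$$
\sum_{i=1}^Tu_{i,a}\le\frac T8+5.15\sqrt{TN\ln(2N)}\le\frac T8+\frac{5.15}{\sqrt{1700}}\,T<\frac T4 .
$$
On this event, for every entry $(q,Q)$, the tests of $q$ and $Q$ would both pass in more than $T/2$ rounds. Lemma 4.1 then gives $\hat A=Z$.

By Corollary 4.3, Step 3 stops exactly when $\hat A=Z$. The output is therefore always correct, and the expected number of executions of Step 2 is at most $2$. The expected number of queries is at most
$$
O((r+1)\log m)+10\ln M+2(T+N)=O((r+1)\log m).
$$
Proposition 5.1 with $r=m$ gives the matching lower bound. ∎

## Appendix E: Proof of Lemma 5.3 (Clustering of the Rows)

We describe the route matrix by two forests, in the manner of the independent spanning trees of Itai and Rodeh (1988).

By Appendix A, every nonempty initial segment of $\ell(q)$ has the form $\ell(q')$. Define a rooted forest $\mathcal T_L$ on $U$ by letting the parent of $q$ be the preceding edge of $\ell(q)$, if there is one. The ancestors of $q$, including $q$, are then the edges of $\ell(q)$. Put
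$$
N_L(q)=\{Q:q\in\mathrm{Left}(Q)\cup Q\}.
$$
This is the set of ears whose last edge lies in the subtree of $q$ in $\mathcal T_L$. Define $\mathcal T_R$ and $N_R(q)=\{Q:q\in Q\cup\mathrm{Right}(Q)\}$ symmetrically. Row $q$ is the indicator of $N_L(q)\cup N_R(q)$. For the dummy row, both sets are empty.

**Proposition E.1.** Let $Y_L,Y_R$ be sets of ears, and put $c=|Y_L|+|Y_R|$. The *signature* $(N_L(q)\cap Y_L,\;N_R(q)\cap Y_R)$ takes at most $1+6c$ values as $q$ ranges over the rows.

*Proof.* Any two first components are nested or disjoint, so there are at most $2|Y_L|$ nonempty ones. Likewise, there are at most $2|Y_R|$ nonempty second components. At most $1+2c$ signatures therefore have an empty component.

Call a row *two-sided* if both components are nonempty. Suppose an ear $P\notin Y_L\cup Y_R$ contains a two-sided row $q$. By Proposition A.1, a member of $Y_L$ descends from $P$ through an edge after $q$, and a member of $Y_R$ descends through an edge before $q$. So two different child subtrees of $P$ in the ear tree meet $Y_L\cup Y_R$. At most $c$ nodes of a rooted tree have this property. Counting also the ears in $Y_L\cup Y_R$, at most $2c$ ears contain a two-sided row.

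Along an ear, the first component shrinks and the second grows, so its two-sided rows are consecutive. Suppose $q'$ immediately follows $q$ in an ear, both are two-sided, and their first components differ. The nodes of $\mathcal T_L$ with a given nonempty first component form a single vertical path. Since $q$ is the parent of $q'$, the node $q'$ is the top of its path. This happens at most $2|Y_L|$ times over all ears.

Symmetrically, the second component changes between consecutive two-sided rows at most $2|Y_R|$ times. The two-sided rows thus have at most $2c+2c$ signatures. ∎

*Proof of Lemma 5.3.* Let $Y$ be the given $k$ columns. Sort $Y$ by the positions of their last edges in a preorder of $\mathcal T_L$. Each $N_L(q)\cap Y$ is an interval in this order. Let $Y_L$ consist of every $\theta$-th element.

Two intervals with the same intersection with $Y_L$ differ in at most $2(\theta-1)$ elements. Indeed, if the intersection is empty, each interval has at most $\theta-1$ elements. Otherwise they differ only within the two adjacent gaps of $Y_L$.

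Choose $Y_R$ symmetrically, and group the rows by signature. Rows in one group differ in at most $4(\theta-1)$ columns of $Y$. Since $|Y_L|+|Y_R|\le2k/\theta$, Proposition E.1 bounds the number of groups. ∎

## Appendix F: Proof of Theorem 5.4 (Query Complexity of Sample-and-Sweep)

Let $d_Y(q,q')$ be the Hamming distance between two rows on a set $Y$ of columns.

**Lemma F.1.** Sweep$(Y,\pi)$ learns the columns $Y$ exactly, in polynomial time. With $D=\sum_{q\in U}d_Y(q,\pi(q))$, it uses $O(r+(|Y|+D)\log(r+1))$ queries.

*Proof.* By (2), $f(W_Q\setminus B)=0$ exactly when $B$ meets $Z(Q)$. So $\nu(Q)$ is found by binary search over the unprocessed rows with prediction $0$. Processing a correctly predicted entry changes no later prediction in its column. Hence $\nu(Q)$ stays valid until the next error in that column.

Assume inductively that the rows before $q\in P$ are correct. They include all rows of ears created after $P$, so the sets needed in (3) are known. The three cases of Step 2 then determine row $q$ correctly. Listing $z$ zeros with (3) costs $O(1+z\log(r+1))$ queries.

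When row $q$ is processed, its prediction is row $\pi(q)$. There are thus exactly $D$ errors. Each costs $O(\log(r+1))$ queries, as does each initial value $\nu(Q)$. ∎

Consider stage $k$ of Algorithm 4. Let $S=\{Q_1,\dots,Q_k\}$, and let $Y$ be the new batch, so $|Y|\le k$. Call a row $q\in U$ a *leader* if $d_S(q,\pi(q))>0$, and a *follower* otherwise. We bound the two contributions to $D$ separately.

**Lemma F.2.** The leaders contribute $O(k\log(r+1))$ to $\mathbb E[D]$ at stage $k$.

*Proof.* Apply Lemma 5.3 to $S$. A row with $d_S(q,\pi(q))>4(\theta-1)$ must be the first row of its group. The dummy row is first in one group, so there are at most $12k/\theta$ such rows in $U$. In particular, there are at most $12k$ leaders, and
$$
\sum_{q\in U}d_S(q,\pi(q))\le\sum_{\theta=1}^k4\cdot\frac{12k}{\theta}\le48k(1+\ln k). \tag{5}
$$

Condition on the set $S\cup Y$. Suppose two rows differ in $d$ of its columns. These columns occupy a uniformly random set of $d$ positions, and at least half of all positions belong to $S$. By Hoeffding's inequality for sampling without replacement (Hoeffding, 1963), fewer than $d/4$ of them lie in $S$ with probability at most $e^{-d/8}$.

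Take a union bound over the pairs with $d\ge24\ln(r+1)$. With probability at least $1-1/(r+1)$, all pairs of rows satisfy
$$
d_Y(q,q')\le4\,d_S(q,q')+24\ln(r+1).
$$
On the complementary event, each leader contributes at most $|Y|\le r$. By (5), the expected contribution of the leaders is at most
$$
192k(1+\ln k)+12k\,(24\ln(r+1)+1).\qquad∎
$$

**Lemma F.3.** Summed over all stages, the expected contribution of the followers to $D$ is at most $4(r+1)\log(r+1)$.

*Proof.* Let $\mathcal K_i$ partition the $r+1$ rows according to their entries in columns $Q_1,\dots,Q_i$. For a partition $\mathcal K$ and a column $Q$, define
$$
\phi(\mathcal K,Q)=\sum_{K\in\mathcal K}\min\big(|K\cap Z(Q)|,\;|K\setminus Z(Q)|\big),
$$
and put $a_i=\mathbb E[\phi(\mathcal K_i,Q_{i+1})]$ for $0\le i<n$.

By exchangeability, $\mathbb E[\phi(\mathcal K_i,Q_j)]=a_i$ for all $j>i$. Refining a partition cannot increase $\phi$, so $a_i$ is nonincreasing. In the sum $\sum_i\phi(\mathcal K_i,Q_{i+1})$, a row is counted only when the size of its class at least halves. Therefore
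$$
\sum_ia_i\le(r+1)\log(r+1).
$$

At stage $k$, the tie-breaking rule makes $\pi(q)$, for a follower $q$, the preceding row in its class of $\mathcal K_k$. Within a class, a column changes value between consecutive rows at most twice as often as its minority value occurs. So the followers contribute at most $2\phi(\mathcal K_k,Q)$ errors in each new column $Q$. Their expected contribution at this stage is at most
$$
2k\,a_k\le4\sum_{k/2<i\le k}a_i .
$$
These ranges of $i$ are disjoint for $k=1,2,4,\dots$, which proves the lemma. ∎

*Proof of Theorem 5.4.* Lemma F.1 and Theorem 3.2 give correctness and polynomial running time for every ordering of the ears.

Algorithm 1 and the first column cost $O((r+1)\log m)$ queries. There are $O(\log(r+1))$ stages, and the values of $k$ sum to at most $2r$. By Lemmas F.2 and F.3, the expected sum of $D$ over all stages is $O(r\log(r+1))$. Lemma F.1 then bounds the expected cost of all sweeps by $O(r\log^2(r+1))$. ∎
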